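\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cost}{\mathcal{E}_\sigma}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}

\title{The Optimal Cost of Metric Privacy on Every Federated Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated graph neural networks can protect node embeddings by perturbing each one before it is sent to another client. The resulting convergence bound has a noise floor that does not depend on the graph. We ask how much error metric privacy forces on a given graph with a given assignment of nodes to clients. For every weighted graph, every partition, every fixed smooth nondegenerate edge loss and every privacy scale $\sigma\le1$, we show that the minimax mean squared error of the total loss, over all interactive protocols, is
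\[
\Theta(\sigma^4\Gamma^2+\sigma^2\Lambda^2).
\]
Here $\Lambda$ measures the largest degree on each client, and $\Gamma$ is a factorization quasi-norm of the cross-client adjacency matrix, given by a convex program. For two clients, $\Gamma$ is a weighted Schatten-$2/3$ quasi-norm. No logarithmic factor is lost, and two rounds suffice. For product scores we show that $\sigma^4\Gamma^2$ is the exact leading term in a low-noise regime. The same quantities determine the optimal worst-case stationarity floor for training smooth edge models on fixed node states. They also characterize multi-party quadratic forms under standard differential privacy with constant parameters, extending the classical $\sqrt n$ bound for inner products to all matrices.
\end{abstract}

\section{Introduction}
In federated graph learning, each client holds some of the nodes of a graph, and the objective is a sum over edges. When an edge joins two clients, as a transfer joins two banks, neither can evaluate its loss alone. Some information about private node states must therefore cross between clients.

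CE-FedGNN, due to Guo et al.~\cite{guo}, sends boundary-node embeddings with independent Gaussian noise of standard deviation $\sigma_0$. A client evaluates a cross-client edge from its own clean endpoint and the other, noisy endpoint. The releases satisfy metric differential privacy (metric-DP), and the bound on the squared gradient norm acquires an additive term $O(\sigma_0^2)$ \cite[Theorems 3.6 and 3.7]{guo}. This term does not decrease as the graph grows. The mechanism does have a persistent bias: noise inside a nonlinear loss shifts its mean on every cross-client edge.

Neither the noise nor this term uses the pattern of cross-client edges. Yet the pattern should matter. If many accounts at one bank have the same counterparties at another, one noisy sum can serve all of them. If their counterparties barely overlap, no such saving is apparent. This leads to our question.
\begin{center}
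\emph{Given a graph and its partition among clients, how much error does metric privacy force?}
\end{center}

\noindent\textbf{We make three contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{An exchange adapted to the graph.} Clients release noisy linear sketches, chosen by factorizing the cross-client adjacency matrix. A second round cancels the sketch noise to first order. The mean squared error is $O(\sigma^4\Gamma^2+\sigma^2\Lambda^2)$ (Theorem~\ref{thm:upper}).

\item \textbf{A matching lower bound on every graph.} No protocol improves this by more than a constant factor, whatever its number of rounds (Theorem~\ref{thm:main}). The constant depends on the edge loss, but not on the graph or the number of clients. The proof shows that the posterior distribution given any transcript itself defines a factorization of the adjacency matrix. For product scores it also gives the exact leading constant (Theorem~\ref{thm:sharp}).

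\item \textbf{The optimal noise floor.} For a smooth model on fixed node states and a graph with $m$ edges, the squared stationarity gap can be made $O((\sigma^4\Gamma^2+\sigma^2\Lambda^2)/m^2)$. On every graph, a one-parameter model shows that this is optimal (Theorem~\ref{thm:train}).
\end{itemize}

\section{Related Work}
\textbf{Privacy in Graph Learning.}
Metric-DP was introduced in~\cite{chatzi} and applied to federated embedding exchange in~\cite{guo}. We use its R\'enyi form~\cite{bun,mironov}, which Liang and Yi~\cite{liang} call concentrated geo-privacy. Aden-Ali et al.~\cite{adenali} study edge sums with a trusted curator and a private topology. In our setting the topology is public and there is no curator.

\medskip\noindent\textbf{Two-Party and Vertical Differential Privacy.}
The closest lower bounds concern the inner product of two $n$-bit vectors, which is the case of two clients joined by a perfect matching. McGregor et al.~\cite{mcgregor} proved that error $\widetilde\Omega(\sqrt n)$ is necessary at constant $\eps$, and Haitner et al.~\cite{haitner} removed the logarithmic loss. Their bounds also exclude accuracy with small success probability, which a mean squared error bound does not. We take from~\cite{mcgregor} the observation that independent inputs stay independent given the transcript. Recent work obtains minimax rates, up to logarithms, for regression~\cite{auddy} and covariance estimation~\cite{moayedi} on vertically partitioned data. Records there are again matched one to one, and the focus is on dimension and small privacy budgets. To our knowledge, the dependence on a general coupling matrix has not been characterized, even for two clients.

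\medskip\noindent\textbf{Factorization Mechanisms.}
For linear queries, the matrix mechanism~\cite{li} is nearly optimal, and its error is governed by two-factor norms such as $\gamma_2$~\cite{ntz,enu}. Ghazi et al.~\cite{ghazi} use $\gamma_2$ for pairwise statistics in the local model. In our terms, they fix the complete graph with one node per client and vary the edge loss, whereas we fix the loss and vary the graph and partition. Their two-round protocol releases a sketch and then lets users respond with clean data. Our algorithm follows that pattern and adds the cancellation identity familiar from Beaver's multiplication protocol~\cite{beaver}. Factorization through Hilbert--Schmidt operators is a classical notion~\cite{pietsch}, and our formula for two clients is an analogue of the weighted trace-norm formula for $\gamma_2$~\cite{lss}. Our contribution is to show that this three-factor quantity determines the error of all interactive protocols.

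\section{Method}
We define the two graph parameters, give the algorithm, and then state the lower bounds and the consequence for training. Proofs are in the appendices.

\subsection{Problem Statement}
A set $V$ of $n$ nodes is partitioned into nonempty sets $V_1,\dots,V_N$, one per client. The graph is a public symmetric matrix $A\in\R^{V\times V}$ with zero diagonal and blocks $A_{ij}\in\R^{V_i\times V_j}$. Weights may have either sign, and we put $m=\sum_{u<v}|A_{uv}|>0$. Node $u$ has a state $x_u$, such as an embedding, known only to its host. States lie in a compact set $\X\subset\R^d$. For a symmetric edge loss $f$, the clients wish to estimate
\[
S_f(x)=\sum_{u<v}A_{uv}f(x_u,x_v).
\]
This sum includes both local and cross-client edges.

\medskip\noindent\textbf{Threat model.}
A protocol has any finite number of rounds. Each message depends on its sender's states, its sender's independent private coins, and earlier messages. The transcript $T$ consists of all messages and any public coins, and the output is a function of $T$. A computationally unbounded adversary sees $T$. Write $P_x$ for the law of $T$ on input $x$.

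\begin{definition}
A protocol is \emph{$\sigma$-private} if, whenever $x$ and $x'$ differ only at one node $u$, the R\'enyi divergences satisfy
\[
D_\alpha(P_x\|P_{x'})\le\frac{\alpha\|x_u-x'_u\|^2}{2\sigma^2}\qquad\text{for all }\alpha>1.
\]
The minimax risk is $\risk_\sigma(A,f)=\inf\sup_x\E(\widehat S-S_f(x))^2$, with the infimum over $\sigma$-private protocols.
\end{definition}

Releasing a state $R'$ times with Gaussian noise $\sigma_0$, as in~\cite{guo}, gives $\sigma=\sigma_0/\sqrt{R'}$. The formal guarantee in~\cite{guo} covers the embedding messages, while we require it of the whole transcript. Under adaptive composition the values $\sigma^{-2}$ add~\cite[Proposition 1]{mironov}.

\begin{assumption}\label{ass}
~
\begin{itemize}
\item[(i)] $f$ is symmetric and $C^\infty$ on $\R^d\times\R^d$.
\item[(ii)] For some smooth curve $\gamma:[0,1]\to\X$, the derivative $\partial_s\partial_t f(\gamma(s),\gamma(t))$ is nonzero at $s=t=0$.
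\end{itemize}
\end{assumption}
Part (ii) is used only for lower bounds. It excludes losses $g(x)+g(y)$, which do not couple clients. It holds for $\ip xy$ on a ball or sphere in dimension at least two. For the mean-pooled form $f(x,y)=\psi((x+y)/2)$ used in~\cite{guo}, it holds if $\gamma'(0)^\top\nabla^2\psi(\gamma(0))\gamma'(0)\ne0$ for some such curve.

\medskip\noindent\textbf{Graph parameters.}
A \emph{factorization} $(b,M)$ consists of finite-dimensional Euclidean spaces $\mathcal H_i$, vectors $b_u\in\mathcal H_i$ for $u\in V_i$, and linear maps $M_{ij}=M_{ji}^\top:\mathcal H_j\to\mathcal H_i$ such that
\[
A_{uv}=\ip{b_u}{M_{ij}b_v}\qquad(u\in V_i,\ v\in V_j,\ i\ne j).
\]
Equivalently, $A_{ij}=B_i^\top M_{ij}B_j$, where $B_i$ has columns $b_u$. Let $\|M\|^2=\sum_{i<j}\|M_{ij}\|_F^2$, and define
\[
\Gamma=\inf\Big\{\|M\|:\max_u\|b_u\|\le1\Big\},\qquad
\Lambda^2=\max_{z\in[-1,1]^V}\sum_{i=1}^N\max_{u\in V_i}(Az)_u^2,\qquad
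\cost=\sigma^4\Gamma^2+\sigma^2\Lambda^2 .
\]
For nonnegative weights, $\Lambda^2=\sum_iD_i^2$, where $D_i$ is the largest weighted degree on client $i$. For unweighted graphs, the choice $B_i=I$ shows that $\Gamma^2$ is at most the number of cross-client edges.

\begin{lemma}\label{lem:dual}
The infimum defining $\Gamma$ is attained, and the following hold.
\begin{itemize}
\item[(a)] $\Gamma^2$ is the infimum of the convex function $Q(J)=\sum_{i<j}\|J_i^{-1/2}A_{ij}J_j^{-1/2}\|_F^2$ over block-diagonal $J=\diag(J_1,\dots,J_N)\succ0$ with $J_{uu}\le1$ for all $u$.
\item[(b)] There is a probability vector $\pi$ on $V$ such that every factorization, with no restriction on $\|b_u\|$, satisfies $\|M\|\sum_u\pi_u\|b_u\|^2\ge\Gamma$.
\item[(c)] If $N=2$, then
\[
\Gamma=\max_{p,q}\big\|\diag(p)^{1/2}A_{12}\diag(q)^{1/2}\big\|_{2/3},
\]
where $p,q$ are probability vectors and $\|Y\|_{2/3}=(\sum_ks_k^{2/3})^{3/2}$ for the singular values $s_k$ of $Y$.
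\end{itemize}
\end{lemma}

\subsection{A Two-Round Algorithm}
We first treat scalar states $z_u\in[-1,1]$ and the sum $S(z)=\sum_{u<v}A_{uv}z_uz_v$. Write $z_{V_i}$ for the states on client $i$, and let $\Delta_i=\max_{u\in V_i}\sum_{v\in V_i}|A_{uv}|$.

\begin{algorithm}[ht]
\caption{Factorized exchange}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Public input:} a factorization with all $\|b_u\|\le1$, and scales $\sigma_1,\sigma_2>0$.
\STATE \textbf{Round 1, on client $i$:} broadcast $y_i=B_iz_{V_i}+\xi_i$, with $\xi_i\sim\mathcal N(0,\sigma_1^2I)$.
\STATE \textbf{Everyone:} compute $g_i=\sum_{j\ne i}M_{ij}y_j$ and $L_i=\Delta_i+\max_{u\in V_i}|\ip{b_u}{g_i}|$.
\STATE \textbf{Round 2, on client $i$:} broadcast $r_i=\frac12z_{V_i}^\top A_{ii}z_{V_i}+\ip{B_iz_{V_i}}{g_i}+\sigma_2L_i\eta_i$, with $\eta_i\sim\mathcal N(0,1)$.
\STATE \textbf{Output:} $\widehat S=\sum_ir_i-\sum_{i<j}\ip{y_i}{M_{ij}y_j}$.
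\end{algorithmic}
\end{algorithm}

As in CE-FedGNN, each cross-client edge is evaluated at both ends, with one clean endpoint each time. The last line subtracts the evaluation with two noisy endpoints. Of the first-round noise, only products of two independent terms remain.

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} is unbiased and $\sigma$-private for $\sigma^{-2}=\sigma_1^{-2}+\sigma_2^{-2}$. With an optimal factorization and $\sigma_1^2=\sigma_2^2=2\sigma^2$, its variance is at most $20\sigma^4\Gamma^2+36\sigma^2\Lambda^2$.
\end{lemma}

\noindent\textbf{Nonlinear losses.}
To avoid bias, we apply the nonlinearity before adding noise. Consider expansions
\begin{equation}\label{eq:expand}
f(x,y)=\sum_{k\ge1}c_k\phi_k(x)\phi_k(y),\qquad \phi_k:\X\to[-1,1]\ \text{$1$-Lipschitz},
\end{equation}
and let $\|f\|_*$ be the infimum of $(\sum_k|c_k|^{2/3})^{3/2}$ over them. We run Algorithm~\ref{alg} in parallel on the features $z_u=\phi_k(x_u)$ and divide the privacy budget among the runs.

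\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}(i), $\|f\|_*<\infty$. For every $\sigma>0$, we have $\risk_\sigma(A,f)\le36\|f\|_*^2\,\cost$, even if the infimum is restricted to two-round protocols.
\end{theorem}

\subsection{Optimality on Every Graph}
The lower bound needs only a weak form of privacy. Recall that two laws are $(\eps,\delta)$-indistinguishable if each assigns to every event at most $e^\eps$ times its probability under the other, plus $\delta$. For $a,a',a''\in\X$, put
\[
h(y)=\tfrac12\big(f(a',y)-f(a,y)\big),\qquad
\kappa=\tfrac12\big(h(a')-h(a)\big),\qquad \omega=h(a'')-h(a).
\]

\begin{theorem}\label{thm:lower}
Let $f$ be any symmetric function, let $\eps\ge0$, and let $0\le\delta<1/8$. Suppose that switching one node's state between $a$ and $a'$ always gives $(\eps,\delta)$-indistinguishable transcripts. Then
\[
\sup_x\E(\widehat S-S_f(x))^2\ge c_{\eps,\delta}\,(\kappa^2\Gamma^2+\omega^2\Lambda^2),
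\]
where $c_{\eps,\delta}>0$ depends only on $\eps$ and $\delta$.
\end{theorem}

Taking $a$ and $a'$ at distance of order $\sigma$ gives our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are $c_f,C_f>0$, depending only on $f$ and $\X$, such that for every $A$, every partition and every $0<\sigma\le1$,
\[
c_f\,(\sigma^4\Gamma^2+\sigma^2\Lambda^2)\ \le\ \risk_\sigma(A,f)\ \le\ C_f\,(\sigma^4\Gamma^2+\sigma^2\Lambda^2).
\]
\end{theorem}

\noindent\textbf{Remark.}
The formula interpolates between the central and local models. On an unweighted graph of maximum degree $D$, one client gives $\cost=\sigma^2D^2$. One client per node gives $\cost=\sigma^4m+\sigma^2\sum_u\deg(u)^2$. The lower bound also holds for transcripts satisfying $(1/\sigma,\delta)$-metric-DP in the sense of \cite[Definition 3.5]{guo}, for any fixed $\delta<1/8$.

\medskip\noindent\textbf{Remark (standard DP).}
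Take states in $\{\pm1\}$ and $f(x,y)=xy$. The choice $a=-1$, $a'=a''=1$ gives $\kappa=1$ and $\omega=2$. For fixed $\eps>0$ and $0<\delta<1/8$, Algorithm~\ref{alg} is $(\eps,\delta)$-DP at a sufficiently large constant $\sigma$~\cite[Proposition 3]{mironov}. Hence the optimal mean squared error of $\sum_{u<v}A_{uv}x_ux_v$ under multi-party $(\eps,\delta)$-DP is $\Theta(\Gamma^2+\Lambda^2)$, for every $A$ and every partition. A perfect matching between two clients recovers the root mean squared error $\Theta(\sqrt n)$.

\medskip
The next result shows that $\Gamma$ also gives the exact leading constant.

\begin{theorem}\label{thm:sharp}
Let $\X=[-1,1]$ and $f(x,y)=xy$. There is an absolute constant $C$ such that, for $0<\sigma\le1$ and $0<\theta\le1/2$,
\[
(1-C\sigma^{1/3})\,\sigma^4\Gamma^2\le\risk_\sigma(A,f)\le\frac{\sigma^4\Gamma^2}{(1-\theta)^4}+\frac{C\sigma^2\Lambda^2(1+\sigma^2\log n)}{\theta^2}.
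\]
In particular, $\risk_\sigma(A,f)=(1+o(1))\sigma^4\Gamma^2$ whenever $\sigma\to0$ and $\Lambda^2(\sigma^{-2}+\log n)=o(\Gamma^2)$.
\end{theorem}

\subsection{Extension to Training}
Let $\W$ be a compact convex set of parameters in a Euclidean space. Let $\ell(W;x,y)$ be $C^\infty$ in all arguments and symmetric in $(x,y)$. For example, $\ell$ may combine a smooth trainable encoder of locally aggregated features with a mean-pooled edge head. The objective
\[
F(W)=\frac1m\sum_{u<v}A_{uv}\,\ell(W;x_u,x_v)
\]
need not be convex. Let $\gap(W)$ be the distance from $-\nabla F(W)$ to the normal cone of $\W$ at $W$. At interior points it equals $\|\nabla F(W)\|$.

\begin{theorem}\label{thm:train}
For every $A$, partition and $\sigma>0$, some two-round $\sigma$-private protocol outputs $\widehat W\in\W$ with
\[
\sup_x\E\gap(\widehat W)^2\le C_\ell\,\cost/m^2,
\]
where $C_\ell$ depends only on $\ell$, $\W$ and $\X$. Conversely, suppose that the weights are nonnegative, $\sigma\le1$, and $f$ satisfies Assumption~\ref{ass}. Let $\ell(W;x,y)=\frac12(W-f(x,y))^2$ on an interval $\W\supseteq f(\X\times\X)$. Then every $\sigma$-private protocol has $\sup_x\E\gap(\widehat W)^2\ge c_f\,\cost/m^2$.
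\end{theorem}

\noindent\textbf{Remark.}
On an unweighted graph of maximum degree $D$, the floor is at most
\[
O\Big(\frac{\sigma^4}{m}+\frac{\sigma^2ND^2}{m^2}\Big).
\]
For fixed node states, this replaces the term $O(\sigma_0^2)=O(R'\sigma^2)$ of~\cite{guo}. If edges carry labels from a fixed finite public set, the same proof applies to each label class with a share of the budget, and the displayed bound is unchanged.

\section{Examples}\label{sec:examples}
Consider two clients with $n_0$ nodes each, joined by a $D$-regular bipartite graph, with no local edges. All such graphs have $m=n_0D$ and $\Lambda^2=2D^2$. Table~\ref{tab} shows that $\Gamma^2$ still varies by a factor of order $D^2$. The calculations are in Appendix~\ref{app:examples}.

\begin{table}[ht]
\centering
\caption{Graphs of equal size and degree can have different privacy costs.}\label{tab}
\medskip
\begin{tabular}{lcc}
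\toprule
Cross-client graph & $\Gamma^2$ & Risk at $\sigma=1$, $D=\Theta(n_0^{1/3})$\\
\midrule
Disjoint copies of $K_{D,D}$ & $n_0/D$ & $\Theta(n_0^{2/3})$\\
Cyclic band of width $D<n_0$ & $\Theta(n_0)$ & $\Theta(n_0)$\\
Any graph without $4$-cycles & $\Theta(n_0D)$ & $\Theta(n_0^{4/3})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison with per-node noise.}
Even for product scores, where there is no bias, the estimate $z_{V_1}^\top A_{12}(z_{V_2}+\xi)$ with $\xi\sim\mathcal N(0,\sigma^2I)$ has worst-case variance $\sigma^2n_0D^2$. This is $\Theta(n_0^{5/3})$ in all three rows. In the last row, Algorithm~\ref{alg} with $B_i=I$ is already optimal up to a constant. In the first two rows, the choice of factorization saves a further polynomial factor.

\section{Conclusion}
Two parameters of a partitioned graph determine the cost of metric privacy for smooth edge objectives. The term $\sigma^2\Lambda^2$ pays for each client's most influential node. The term $\sigma^4\Gamma^2$ pays for multiplying quantities held by different clients. A two-round exchange attains both, and further interaction saves at most a constant factor.

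\section{Impact and Limitations}
For nonnegative weights, institutions can compute both parameters from the topology before sharing any node data. This requires a public topology, which is more than each edge being known to its two hosts. Our lower bounds are information-theoretic and do not apply to secure aggregation or computational privacy.

The characterization is for $\sigma\le1$, and we do not claim tightness as $\sigma\to\infty$. We also do not optimize the dependence on the loss. For the inner product on the unit ball, $\|f\|_*\le d^{3/2}$, but for general smooth models the constants and the number of features can be exponential in $d$. Theorem~\ref{thm:train} concerns fixed node states and does not cover trainable multi-hop message passing across clients. We report no experiments.

\begin{thebibliography}{99}\small
\bibitem{adenali} I.~Aden-Ali, A.~Sealfon, A.~Smith, T.~Steinke, J.~Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.
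\bibitem{auddy} A.~Auddy, T.~T.~Cai, A.~Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.
\bibitem{beaver} D.~Beaver. Efficient multiparty protocols using circuit randomization. CRYPTO, 1991.
\bibitem{bun} M.~Bun, T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{chatzi} K.~Chatzikokolakis, M.~Andr\'es, N.~Bordenabe, C.~Palamidessi. Broadening the scope of differential privacy using metrics. PETS, 2013.
\bibitem{enu} A.~Edmonds, A.~Nikolov, J.~Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
\bibitem{ghazi} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, A.~Sealfon. On computing pairwise statistics with local differential privacy. arXiv:2406.16305, 2024.
\bibitem{gill} R.~Gill, B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli 1, 1995.
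\bibitem{guo} Z.~Guo, W.~Wu, C.~Chen, L.~Zhang, O.~Kotevska, R.~K.~Madduri. Provably communication-efficient and privacy-preserving federated graph neural networks. arXiv:2605.26243, 2026.
\bibitem{haitner} I.~Haitner, N.~Mazor, J.~Silbak, E.~Tsfadia. On the complexity of two-party differential privacy. STOC, 2022. arXiv:2108.07664.
\bibitem{lss} T.~Lee, A.~Shraibman, R.~\v{S}palek. A direct product theorem for discrepancy. CCC, 2008.
\bibitem{li} C.~Li, M.~Hay, V.~Rastogi, G.~Miklau, A.~McGregor. Optimizing linear counting queries under differential privacy. PODS, 2010.
\bibitem{liang} Y.~Liang, K.~Yi. Concentrated geo-privacy. CCS, 2023.
\bibitem{lieb} E.~Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. Advances in Mathematics 11, 1973.
\bibitem{mcgregor} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, S.~Vadhan. The limits of two-party differential privacy. FOCS, 2010. Revised as ECCC TR11-106.
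\bibitem{mironov} I.~Mironov. R\'enyi differential privacy. CSF, 2017.
\bibitem{ntz} A.~Nikolov, K.~Talwar, L.~Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
\bibitem{pietsch} A.~Pietsch. \emph{Operator Ideals}. North-Holland, 1980.
\bibitem{moayedi} R.~Zare Moayedi, M.~H.~Yassaee, P.~Halvachi, A.~Najafi. Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070, 2026.
\end{thebibliography}

\appendix

\section{Analysis of the Algorithm}

\subsection{Proof of Lemma~\ref{lem:dual}}
\textbf{Part (a).} Every block-diagonal $J\succ0$ gives the factorization
\begin{equation}\label{eq:fromJ}
B_i=J_i^{1/2},\qquad M_{ij}=J_i^{-1/2}A_{ij}J_j^{-1/2},
\end{equation}
with $\|b_u\|^2=J_{uu}$ and $\|M\|^2=Q(J)$. Conversely, given a factorization and $\tau>0$, set $J_i=B_i^\top B_i+\tau I$. Since $\|B_iJ_i^{-1/2}\|_{\rm op}\le1$,
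\begin{equation}\label{eq:toJ}
Q(J)\le\|M\|^2,\qquad J_{uu}=\|b_u\|^2+\tau.
\end{equation}
Also $Q(tJ)=t^{-2}Q(J)$. Dividing $J$ by $1+\tau$ and letting $\tau\to0$ shows that the two infima agree. Along a minimizing sequence the matrices in~\eqref{eq:fromJ} are bounded, so a subsequence converges to an optimal factorization.

Convexity is a case of a theorem of Lieb~\cite{lieb} and can be checked directly. Along a line $J+tH$, put $X_i=J_i^{-1/2}H_iJ_i^{-1/2}$. The $(i,j)$ term of $Q$ is $\tr\big(M_{ij}^\top(I+tX_i)^{-1}M_{ij}(I+tX_j)^{-1}\big)$. Its coefficient of $t^2$ is
\[
\|X_iM_{ij}\|_F^2+\ip{X_iM_{ij}}{M_{ij}X_j}+\|M_{ij}X_j\|_F^2\ge0.
\]

\noindent\textbf{Part (b).} We may assume $\Gamma>0$. The point $J=I/2$ is strictly feasible, so Lagrange duality gives $\lambda\in\R_{\ge0}^V$ with
\[
Q(J)+\sum_u\lambda_u(J_{uu}-1)\ge\Gamma^2\qquad\text{for all block-diagonal }J\succ0.
\]
Here $\lambda\ne0$, because $Q(tI)\to0$ as $t\to\infty$. Put $\pi=\lambda/\sum_u\lambda_u$. Then $Q(J)\ge\Gamma^2$ whenever $\sum_u\pi_uJ_{uu}=1$. By homogeneity, $Q(J)(\sum_u\pi_uJ_{uu})^2\ge\Gamma^2$ for every $J$. Apply~\eqref{eq:toJ} and let $\tau\to0$.

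\medskip\noindent\textbf{Part (c).} For an optimal factorization, H\"older's inequality for Schatten quasi-norms, with $\frac32=\frac12+\frac12+\frac12$, gives
\[
\|\diag(p)^{1/2}A_{12}\diag(q)^{1/2}\|_{2/3}\le\|B_1\diag(p)^{1/2}\|_F\,\|M_{12}\|_F\,\|B_2\diag(q)^{1/2}\|_F\le\Gamma.
\]
For the converse, fix $\tau>0$ and write $\pi+\tau\mathbf 1=(t_1p,t_2q)$. Here $p,q$ are positive probability vectors and $t_1+t_2=1+n\tau$. Take a thin singular value decomposition $\diag(p)^{1/2}A_{12}\diag(q)^{1/2}=O_1\Sigma O_2^\top$, and set
\[
B_1=t_1^{-1/2}\Sigma^{1/3}O_1^\top\diag(p)^{-1/2},\quad
B_2=t_2^{-1/2}\Sigma^{1/3}O_2^\top\diag(q)^{-1/2},\quad
M_{12}=\sqrt{t_1t_2}\,\Sigma^{1/3}.
\]
This factorization has $\sum_u\pi_u\|b_u\|^2\le2\tr\Sigma^{2/3}$. Part (b) gives
\[
\Gamma\le2\sqrt{t_1t_2}\,(\tr\Sigma^{2/3})^{3/2}\le(1+n\tau)\|\Sigma\|_{2/3}.
\]
Bound $\|\Sigma\|_{2/3}$ by the maximum over $p,q$ and let $\tau\to0$.\qed

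\subsection{Proof of Lemma~\ref{lem:alg}}
\textbf{Privacy.} Change $z_u$ by $\rho$, where $u\in V_i$. The mean of $y_i$ moves by at most $|\rho|$. Given the first-round messages, $g_i$ and $L_i$ are fixed. The mean of $r_i$ is then affine in $z_u$, with slope $(A_{ii}z_{V_i})_u+\ip{b_u}{g_i}$ of absolute value at most $L_i$. The conditional laws of all other messages are unchanged. Two Gaussians with covariance $s^2I$ and means at distance $t$ have R\'enyi divergence $\alpha t^2/(2s^2)$. Composition gives the claim.

\medskip\noindent\textbf{Accuracy.} For $i<j$, substituting $B_iz_{V_i}=y_i-\xi_i$ shows that
\[
\ip{B_iz_{V_i}}{M_{ij}y_j}+\ip{y_i}{M_{ij}B_jz_{V_j}}-\ip{y_i}{M_{ij}y_j}=z_{V_i}^\top A_{ij}z_{V_j}-\ip{\xi_i}{M_{ij}\xi_j}.
\]
Therefore $\widehat S-S(z)=-\sum_{i<j}\ip{\xi_i}{M_{ij}\xi_j}+\sigma_2\sum_iL_i\eta_i$. These terms are centered and uncorrelated, so the variance is $\sigma_1^4\|M\|^2+\sigma_2^2\sum_i\E L_i^2$.

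We next check that $\sum_i\Delta_i^2\le\Lambda^2$. On each client choose a node $u_i$ and a sign vector $w_{V_i}$ with $(A_{ii}w_{V_i})_{u_i}=\Delta_i$. Multiply the blocks $w_{V_i}$ by independent uniform signs. Then $\E(Aw)_{u_i}^2\ge\Delta_i^2$, and summing over $i$ proves the inequality.

Put $\zeta_i=\sum_{j\ne i}M_{ij}\xi_j$. For $u\in V_i$ we have $\ip{b_u}{g_i}=(Az)_u-(A_{ii}z_{V_i})_u+\ip{b_u}{\zeta_i}$. Hence
\[
L_i\le\Big(2\Delta_i+\max_{u\in V_i}|(Az)_u|\Big)+\max_{u\in V_i}|\ip{b_u}{\zeta_i}|.
\]
The bracketed terms form a vector of Euclidean norm at most $3\Lambda$, so
\begin{equation}\label{eq:var}
\Var\widehat S\le\sigma_1^4\|M\|^2+\sigma_2^2\Big(18\Lambda^2+2\sum_i\E\max_{u\in V_i}\ip{b_u}{\zeta_i}^2\Big).
\end{equation}
The last sum is at most $\sum_i\E\|\zeta_i\|^2=2\sigma_1^2\|M\|^2$. Substitute $\|M\|=\Gamma$ and $\sigma_1^2=\sigma_2^2=2\sigma^2$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:fourier}
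Multiply $f$ by $\chi(x)\chi(y)$, where $\chi$ is smooth, compactly supported and equal to $1$ on $\X$. Regard the product as periodic on a large cube, and let $(e_k)$ be the real Fourier basis in one argument. The coefficients $a_{kl}=a_{lk}$ in the basis $e_k\otimes e_l$ decay faster than every power of the frequencies. On $\X\times\X$,
\[
f=\sum_{k,l}\frac{a_{kl}}4\Big((e_k+e_l)\otimes(e_k+e_l)-(e_k-e_l)\otimes(e_k-e_l)\Big).
\]
Rescaling $e_k\pm e_l$ to be $1$-Lipschitz and bounded by $1$ changes the coefficients only by polynomial factors. This gives an expansion~\eqref{eq:expand} with $\sum_k|c_k|^r<\infty$ for every $r>0$. In particular $\|f\|_*<\infty$.

Now take any expansion with nonzero coefficients and $G=\sum_k|c_k|^{2/3}<\infty$, and put $t_k=|c_k|^{2/3}/G$. For $k\le k_0$, run Algorithm~\ref{alg} independently on $z_u=\phi_k(x_u)$ at privacy scale $\sigma/\sqrt{t_k}$. The runs are jointly $\sigma$-private, since the features are $1$-Lipschitz and $\sum_kt_k=1$. Each output $\widehat S_k$ is unbiased with variance at most $36\cost/t_k^2$. Thus $\sum_{k\le k_0}c_k\widehat S_k$ has variance at most $36\cost\sum_kc_k^2/t_k^2=36G^3\cost$. Its bias is at most $m\sum_{k>k_0}|c_k|$, uniformly in $x$. Let $k_0\to\infty$ and optimize the expansion.\qed

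\section{Lower Bound Analysis}
We give client $i$ a vector $Z^{(i)}$ of independent uniform signs that determines its states. The vectors $Z^{(1)},\dots,Z^{(N)}$ are conditionally independent given $T$. Indeed, given the earlier messages, each new message is a function of one client's input and coins, and conditioning on it preserves independence across clients. For any target $Y=Y(Z)$, the worst-case mean squared error is at least $\E\Var(Y\mid T)$.

We bound this variance by testing $Y$ against functions $s_u$ that play the role of scores in the van Trees inequality~\cite{gill}.

\subsection{From posteriors to factorizations}
\begin{lemma}\label{lem:post}
Let $K>0$, $\kappa\in\R$ and $0\le\delta<1/8$. Suppose that for each $u\in V_i$ there are $s_u=s_u(T,Z^{(i)})$ and $\mu_u=\mu_u(T)\in[0,1]$ with
\[
\E[s_u\mid T]=0,\qquad \E s_u^2\le K,\qquad \E\mu_u\ge1-\delta.
\]
Suppose also that $\E[Ys_us_v\mid T]=\kappa\mu_u\mu_vA_{uv}$ whenever $u,v$ are on different clients. Then
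\[
\E\Var(Y\mid T)\ge(1-2\delta^{1/3})^3\,\kappa^2\Gamma^2/K^2.
\]
\end{lemma}
\begin{proof}
The case $\kappa=0$ is trivial, so rescale $Y$ to make $\kappa=1$. We may assume $\delta>0$, since the case $\delta=0$ follows by a limit.

Fix $T$. Let $\mathcal L_i$ be the finite-dimensional space of centered functions of $Z^{(i)}$, with the posterior $L^2$ inner product. Define $H_{ij}:\mathcal L_j\to\mathcal L_i$ by $\ip{g}{H_{ij}g'}=\E[Ygg'\mid T]$. Choose an orthonormal basis of each $\mathcal L_i$. By conditional independence, the products of two basis functions from clients $i<j$ form a single orthonormal family over all such pairs. Bessel's inequality gives
\[
\sum_{i<j}\|H_{ij}\|_F^2\le\Var(Y\mid T).
\]
Since $\ip{s_u}{H_{ij}s_v}=\mu_u\mu_vA_{uv}$, the pair $(s,H)$ is a factorization of $A$ except for the factors $\mu_u\mu_v$.

We repair it using an optimal factorization $(b,M)$. Put $\tau=1-2\delta^{1/3}$, and on $\mathcal L_i\oplus\mathcal H_i\oplus\mathcal H_i$ define
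\[
b'_u=\begin{pmatrix}\sqrt{\tau/K}\,s_u\\ \delta^{-1/3}(1-\mu_u)\,b_u\\ \delta^{1/6}\,\frac{1+\mu_u}2\,b_u\end{pmatrix},\qquad
M'_{ij}=\begin{pmatrix}(K/\tau)H_{ij}&0&0\\0&0&\delta^{1/6}M_{ij}\\0&\delta^{1/6}M_{ij}&0\end{pmatrix}.
\]
This is a factorization of $A$, because
\[
\mu_u\mu_v+\tfrac12(1-\mu_u)(1+\mu_v)+\tfrac12(1+\mu_u)(1-\mu_v)=1.
\]
Lemma~\ref{lem:dual}(b) and the inequality of arithmetic and geometric means give, for almost every $T$,
\begin{equation}\label{eq:linear}
\|M'\|^2+2\Gamma^2\sum_u\pi_u\|b'_u\|^2\ge3\Gamma^2.
\end{equation}
The vector $\pi$ does not depend on $T$. Moreover,
\[
\E\|b'_u\|^2\le\tau+\delta^{-2/3}\delta+\delta^{1/3}=1,\qquad
\E\|M'\|^2\le\frac{K^2}{\tau^2}\E\Var(Y\mid T)+2\delta^{1/3}\Gamma^2.
\]
Taking expectations in~\eqref{eq:linear} yields $(K/\tau)^2\,\E\Var(Y\mid T)\ge\tau\Gamma^2$.
\end{proof}

\subsection{Scores from privacy}
\begin{lemma}\label{lem:score}
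Suppose that flipping any one sign gives $(\eps,\delta)$-indistinguishable transcripts, and put $K=(1+e^\eps)/2$. For each sign $Z_u$ held by client $i$, there are $s_u(T,Z^{(i)})$ and $\mu_u(T)\in[0,1]$ such that
\[
\E[s_uZ_u\mid T]=\mu_u,\qquad\E[s_u^2\mid T]\le K\mu_u,\qquad\E\mu_u\ge1-\delta,
\]
and $\E[s_ug\mid T]=0$ for every function $g(T,Z)$ that does not depend on $Z_u$.
\end{lemma}
\begin{proof}
Fix $T$, let $\nu$ be the posterior of $Z^{(i)}$, and write $z^u$ for $z$ with sign $u$ flipped. Set
\[
\bar\nu(z)=\min\Big\{\frac{\nu(z)+\nu(z^u)}2,\ K\nu(z),\ K\nu(z^u)\Big\},\qquad
s_u(z)=z_u\frac{\bar\nu(z)}{\nu(z)},\qquad\mu_u=\sum_z\bar\nu(z),
\]
with $s_u(z)=0$ if $\nu(z)=0$. Then $\mu_u\le1$ and $\E[s_uZ_u\mid T]=\mu_u$. Since $|s_u|\le K$, we also have $\E[s_u^2\mid T]\le K\mu_u$.

Suppose $g$ does not depend on $Z_u$. Conditioning on the other clients' signs leaves $\nu$ unchanged. The sum $\sum_zz_u\bar\nu(z)g$ then vanishes because $\bar\nu(z)=\bar\nu(z^u)$.

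Finally,
\[
\frac{\nu(z)+\nu(z^u)}2-\bar\nu(z)=\frac12\big(\nu(z)-e^\eps\nu(z^u)\big)_++\frac12\big(\nu(z^u)-e^\eps\nu(z)\big)_+,
\]
so $1-\mu_u=\sum_z(\nu(z)-e^\eps\nu(z^u))_+$. By conditional independence, this sum is unchanged if $\nu$ is replaced by the posterior of all the signs. Let $p_z$ be the transcript density on input $z$, with respect to a common dominating measure. Bayes' rule and privacy give
\[
\E(1-\mu_u)=\E_Z\int(p_Z-e^\eps p_{Z^u})_+\le\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\risk$ be the protocol's worst-case mean squared error, and let $K=(1+e^\eps)/2$. Call a node \emph{free} if its state is $a'$ when $Z_u=1$ and $a$ when $Z_u=-1$. For two free nodes,
\[
f(x_u,x_v)=\kappa_0+\kappa_1(Z_u+Z_v)+\kappa Z_uZ_v
\]
with constants $\kappa_0,\kappa_1$. If $u$ is free and $x_v$ is fixed, the coefficient of $Z_u$ in $f(x_u,x_v)$ is $h(x_v)$.

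\medskip\noindent\textbf{The term $\Gamma$.}
Make every node free. Then $Y=S_f(x)$ is a multilinear polynomial of degree at most two in $Z$. Take the scores of Lemma~\ref{lem:score}, and let $u,v$ be on different clients. A monomial that omits $Z_u$ contributes zero to $\E[Ys_us_v\mid T]$, because its product with $s_v$ does not depend on $Z_u$. The same holds for a monomial that omits $Z_v$. The remaining monomial contributes $\kappa A_{uv}\mu_u\mu_v$ by conditional independence. Lemma~\ref{lem:post} gives
\begin{equation}\label{eq:gamma}
\risk\ge(1-2\delta^{1/3})^3\kappa^2\Gamma^2/K^2.
\end{equation}

\noindent\textbf{The term $\Lambda$.}
Choose $z^*\in[-1,1]^V$ and a set $U_0$ with one node per client such that $\Lambda^2=\sum_{u\in U_0}(Az^*)_u^2$. Put $w_v=z_v^*$ on $U_0$ and $w_v=z_v^*/2$ elsewhere. Let $U$ contain each node of $U_0$ independently with probability $1/2$. Given $u\in U$, the mean of $\sum_{v\notin U}A_{uv}w_v$ is $(Az^*)_u/2$. By Jensen's inequality, some outcome $U$ satisfies
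\begin{equation}\label{eq:U}
\sum_{u\in U}\Big(\sum_{v\notin U}A_{uv}w_v\Big)^2\ge\Lambda^2/8.
\end{equation}
Fix this $U$. The left side is convex in $w$, so we may replace $w$ by a sign vector and keep~\eqref{eq:U}.

Make the nodes of $U$ free, and consider two ways to fix the others. In the first, $x_v=a''$ if $w_v=1$ and $x_v=a$ otherwise. In the second, these two states are exchanged. In either case
\[
Y=S_f(x)=\text{const}+\sum_{u\in U}\beta_uZ_u+\kappa\sum_{u<v,\ u,v\in U}A_{uv}Z_uZ_v.
\]
The two values of $\beta_u$ differ by $\omega\sum_{v\notin U}A_{uv}w_v$. By~\eqref{eq:U}, one of the two choices has $\|\beta\|^2\ge\omega^2\Lambda^2/32$. Use that choice, and apply Lemma~\ref{lem:score} to the resulting prior.

The nodes of $U$ lie on distinct clients, so their scores are conditionally orthogonal, and
\[
\E[Ys_u\mid T]=\mu_u(\beta_u+e_u),\qquad e=\kappa A_{UU}\,\E[Z\mid T].
\]
Bessel's inequality and $\E[s_u^2\mid T]\le K\mu_u$ give
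\[
K\Var(Y\mid T)\ge\sum_{u\in U}\mu_u(\beta_u+e_u)^2\ge\frac12\sum_{u\in U}\mu_u\beta_u^2-\|e\|^2.
\]
By Jensen's inequality, $\E\|e\|^2\le\kappa^2\E\|A_{UU}Z\|^2=\kappa^2\|A_{UU}\|_F^2$. In an optimal factorization, $|A_{uv}|\le\|M_{ij}\|_F$ for $u\in V_i$ and $v\in V_j$. Since $U$ has at most one node per client, $\|A_{UU}\|_F^2\le2\Gamma^2$. Therefore
\[
K\risk+2\kappa^2\Gamma^2\ge(1-\delta)\,\omega^2\Lambda^2/64.
\]
Together with~\eqref{eq:gamma}, this proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, slow the curve in Assumption~\ref{ass}(ii) so that its speed is at most $1$. By continuity, there are $c_0>0$ and $0<t_0\le1/32$ such that $\partial_s\partial_tf(\gamma(s),\gamma(t))$ has constant sign and absolute value at least $c_0$ on $[0,t_0]^2$. Take $a=\gamma(0)$, $a'=\gamma(t_0\sigma)$ and $a''=\gamma(t_0)$. Integrating the mixed derivative over rectangles gives
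\[
|\kappa|\ge c_0t_0^2\sigma^2/4,\qquad|\omega|\ge c_0t_0^2\sigma/2.
\]
Since $\|a-a'\|\le t_0\sigma$, switching a node between $a$ and $a'$ gives transcripts with Kullback--Leibler divergence at most $t_0^2/2$. By Pinsker's inequality they are $(0,1/64)$-indistinguishable, and Theorem~\ref{thm:lower} applies. Under $(1/\sigma,\delta)$-metric-DP they are instead $(t_0,\delta)$-indistinguishable, which proves the variant stated in the remark.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\textbf{Lower bound.} Give each node $k=\lceil\sigma^{-4/3}\rceil$ uniform signs, and let $x_u=\frac1k\sum_{l=1}^kZ_{ul}$. Privacy makes all the transcript laws mutually absolutely continuous. Hence the posteriors have full support almost surely, and we may use the scores of Lemma~\ref{lem:score} without truncation:
\[
s_{ul}=Z_{ul}\,\frac{1+\varrho_{ul}}2,\qquad\varrho_{ul}=\frac{p_{Z^{ul}}(T)}{p_Z(T)}.
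\]
The ratio $\varrho_{ul}$ equals the corresponding ratio of the host client's posterior, so it depends only on $T$ and that client's signs. As in Lemma~\ref{lem:score}, $\E[s_{ul}Z_{ul}\mid T]=1$, and $s_{ul}$ is conditionally orthogonal to every function that does not depend on $Z_{ul}$. Thus $s_u=\sum_ls_{ul}$ satisfies $\E[S_f(x)s_us_v\mid T]=A_{uv}$ for nodes on different clients.

One flip moves a state by $2/k$. Privacy at $\alpha=2$ therefore gives $\E(\varrho_{ul}-1)^2\le e^{4/(k\sigma)^2}-1$. Writing $s_u=\sum_lZ_{ul}+\frac12\sum_lZ_{ul}(\varrho_{ul}-1)$, we obtain
\[
(\E s_u^2)^{1/2}\le\sqrt k+\frac k2\sqrt{e^{4/(k\sigma)^2}-1}=\sigma^{-1}\big(1+O(\sigma^{1/3})\big).
\]
Apply Lemma~\ref{lem:post} with $\mu_u=1$, $\delta=0$, $\kappa=1$ and $K=\sigma^{-2}(1+O(\sigma^{1/3}))$.

\medskip\noindent\textbf{Upper bound.} From an optimal factorization form $J_i=(1-\theta)B_i^\top B_i+\theta I$. Then $J_{uu}\le1$ and $J\succeq\theta I$. By~\eqref{eq:toJ} and homogeneity, $Q(J)\le\Gamma^2/(1-\theta)^2$. Run Algorithm~\ref{alg} with the factorization~\eqref{eq:fromJ}, $\sigma_1^2=\sigma^2/(1-\theta)$ and $\sigma_2^2=\sigma^2/\theta$. Now
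\[
\ip{b_u}{\zeta_i}=\Big(\sum_{j\ne i}A_{ij}J_j^{-1/2}\xi_j\Big)_u
\]
is a centered Gaussian with variance at most $(\sigma_1^2/\theta)\sum_vA_{uv}^2$. The expected largest square of at most $n$ centered Gaussians is $O(\log n)$ times their largest variance. Also $\sum_i\max_{u\in V_i}\sum_vA_{uv}^2\le\Lambda^2$, by averaging the definition of $\Lambda$ over uniform signs. The last sum in~\eqref{eq:var} is therefore $O(\sigma^2\Lambda^2\log n/\theta)$, which gives the stated bound. The asymptotic claim follows by letting $\theta\to0$ sufficiently slowly.\qed

\section{Proof of Theorem~\ref{thm:train}}
Apply the Fourier construction of Appendix~\ref{app:fourier} to $\ell(W;\cdot,\cdot)$. It gives
\[
\ell(W;x,y)=\sum_kc_k(W)\phi_k(x)\phi_k(y),
\]
with features that do not depend on $W$. Since $\ell$ is smooth and $\W$ is compact, the coefficients and their gradients decay faster than every power of the frequencies, uniformly on $\W$. Hence the series can be differentiated term by term, and $G_k=\sup_\W\|\nabla c_k\|$ satisfies $G=\sum_k\sqrt{G_k}<\infty$. Terms with $G_k=0$ do not affect $\nabla F$ and are dropped.

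For $k\le k_0$, estimate $S_k=\sum_{u<v}A_{uv}\phi_k(x_u)\phi_k(x_v)$ by Algorithm~\ref{alg} at scale $\sigma/\sqrt{t_k}$, where $t_k=\sqrt{G_k}/G$. These runs take two rounds in parallel and are jointly $\sigma$-private. Let $\widehat W$ be a stationary point on $\W$, for example a minimizer, of the public function
\[
\widehat F(W)=\frac1m\sum_{k\le k_0}c_k(W)\widehat S_k.
\]
Then $-\nabla\widehat F(\widehat W)$ lies in the normal cone. Using $|S_k|\le m$,
\[
\gap(\widehat W)\le\sup_\W\|\nabla\widehat F-\nabla F\|\le\frac1m\sum_{k\le k_0}G_k|\widehat S_k-S_k|+\sum_{k>k_0}G_k.
\]
By Lemma~\ref{lem:alg} and Minkowski's inequality, the first term has $L^2$ norm at most $(6\sqrt{\cost}/m)\sum_kG_k/t_k=6G^2\sqrt{\cost}/m$. Choose $k_0$ so that the second term is at most $\sqrt{\cost}/m$. This proves the upper bound with $C_\ell=(6G^2+1)^2$.

For the lower bound, $F'(W)=W-S_f(x)/m$, and $S_f(x)/m\in\W$ because the weights are nonnegative. Thus $\gap(W)=|W-S_f(x)/m|$ on all of $\W$, including its endpoints. Apply Theorem~\ref{thm:main} to the estimator $m\widehat W$.\qed

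\section{Details of the Examples}\label{app:examples}
Let $s_k$ be the singular values of $A_{12}$. Uniform weights in Lemma~\ref{lem:dual}(c) give
\begin{equation}\label{eq:uniform}
\Gamma^2\ge n_0^{-2}\Big(\sum_ks_k^{2/3}\Big)^3.
\end{equation}

\paragraph{Complete bipartite blocks.}
There are $n_0/D$ singular values equal to $D$, so $\Gamma^2\ge n_0/D$. Equality holds when $b_u$ is the standard basis vector of the block containing $u$ and $M_{12}=I$.

\paragraph{Cyclic band.}
Here $(A_{12})_{uv}=1$ exactly when $(v-u)\bmod n_0\in\{0,\dots,D-1\}$. Write $A_{12}=O_1\Sigma O_2^\top$, and take $B_i=c\,\Sigma^{1/3}O_i^\top$ and $M_{12}=c^{-2}\Sigma^{1/3}$, where $c^{-2}=\tr\Sigma^{2/3}/n_0$. Each $B_i^\top B_i$ is circulant with trace $n_0$, so all columns have norm $1$ and~\eqref{eq:uniform} is an equality. The singular values are $s_0=D$ and
\[
s_k=\left|\frac{\sin(\pi kD/n_0)}{\sin(\pi k/n_0)}\right|,\qquad1\le k<n_0.
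\]
The bound $s_k\le n_0/(2\min\{k,n_0-k\})$ gives $\sum_ks_k^{2/3}=O(n_0)$. In the other direction, $\sum_ks_k^{2/3}\ge\sum_k\sin^2(\pi kD/n_0)=n_0/2$. Hence $\Gamma^2=\Theta(n_0)$.

\paragraph{No $4$-cycles.}
Two distinct nodes have at most one common neighbor, so $\sum_ks_k^4=n_0D^2+n_0D(D-1)\le2n_0D^2$. H\"older's inequality gives
\[
n_0D=\sum_ks_k^2\le\Big(\sum_ks_k^{2/3}\Big)^{3/5}\Big(\sum_ks_k^4\Big)^{2/5}.
\]
With~\eqref{eq:uniform} this yields $\Gamma^2\ge n_0D/4$. The choice $B_i=I$ gives $\Gamma^2\le n_0D$.

\end{document}
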